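\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Optimal Constants and Exponents in Bounds for Quadratic-Exponential
Moments of Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For quantum variables of position-momentum type with a nonsingular commutation
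matrix, Vladimirov (2022) bounded the quadratic-exponential moment (QEM) by a
multiple of a Gaussian-weighted $L^2$-norm of the moment-generating function.
We find the optimal form of this inequality for every weight at which it is not
vacuous, and for all $L^p$-norms with $1\le p<\infty$. The best constant is
attained at a Gaussian state. Up to a logarithmic factor, the first power of
the norm can be replaced by an explicit power $\kappa<1$, and by no smaller
one. For the weights which represent the same QEM at a larger risk sensitivity,
the logarithmic factor is optimal as well. It comes from a tail bound of exact
order for the quadratic form associated with the weight. Our optimised $L^2$
bound never exceeds the earlier one, and for identical modes with one quantum
each, it is smaller by a factor exponential in the number of modes. For stable
open oscillators with vacuum inputs and a finite invariant QEM, we obtain a
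relaxation estimate which is logarithmic in a fixed norm of the initial state.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Approximate models of a quantum system with continuous variables, such as
linearisations and finite-level truncations, are reliable as long as the system
rarely reaches high energies. Since positions and momenta have no joint
probability distribution, this requirement is imposed on a single observable,
typically a positive definite quadratic form of them. Its exponential moments
are called quadratic-exponential moments (QEMs). They appear as costs in
quantum risk-sensitive control \citep{VPJ_2019,VPJ_2021}, and they control the
truncation error in the learning and simulation of bosonic states
\citep{UQC_2026}.

Outside the class of Gaussian states, QEMs usually have to be estimated.
\citet{V_2022} expressed the QEM in an arbitrary state as a Gaussian average of
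the moment-generating function (MGF) of the system variables. He then applied
the Cauchy--Schwarz inequality, which bounds the QEM by a multiple of a
weighted $L^2$-norm of the MGF. We are not aware of a later improvement of this
bound. The Cauchy--Schwarz step treats the MGF as an arbitrary function, and so
it uses neither the uncertainty principle nor the unit trace of the state.

Here we determine what these two properties add, for all weights at which the
earlier bound can be finite and for all $L^p$-norms with $1\le p<\infty$. The
uncertainty principle leads to the best constant. More generally, we show that
the supremum of the ratio of two weighted norms of the MGF over all states is
the same as over Gaussian states. The unit trace allows the norm $N$ to be
replaced, for large $N$, by $(N\ln^\beta N)^\kappa$ with explicit $\kappa<1$
and $\beta$. The exponent $\kappa$ is optimal for every such weight, and
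$\beta$ is proved optimal for a one-parameter family of weights. For this
family and $n$ system variables, the prefactor of the $L^2$ tail bound at the
energy level $\epsilon$ is reduced from $\epsilon^{n/4}$ to its exact order
$\epsilon^{(n-1)/4}$.

The closest results on Gaussian extremisers concern holomorphic functions.
\citet{Viola_2022} computed the norms of embeddings between quadratically
weighted $L^2$-spaces of such functions and showed that Gaussians witness them.
This corresponds to the case of our Theorem~\ref{th:gauss} in which both norms
are of $L^1$ type, and hence linear in the state. For radial weights, sharp
inequalities between different exponents are due to \citet{J_1983} and
\citet{C_1991}, and were extended to log-subharmonic functions by
\citet{GKLZ_2008}. We borrow Janson's method, in the form given in the latter
paper, of combining a sub-mean value inequality with the theorem of
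\citet{N_1973}. Our additional step is to take the directions of subharmonicity
from the Lagrange multiplier of a determinant maximisation. This is what makes
general matrix weights accessible.

Section~\ref{sec:var} sets up the norms and recalls the earlier bound.
Section~\ref{sec:unc} derives an uncertainty relation for the logarithm of the
MGF, which Section~\ref{sec:gauss} uses to prove Gaussian extremality.
Section~\ref{sec:tail} treats tail probabilities. Section~\ref{sec:main}
contains the main result, Theorem~\ref{th:main}, and compares the optimised
bounds. Section~\ref{sec:OQHO} gives an application to open oscillators, and
Section~\ref{sec:conc} concludes. An analyticity argument is deferred to
Appendix~\ref{sec:app}.

\section{Quantum variables and weighted norms of the MGF}\label{sec:var}

Let $X$ be a column of $n=2\nu$ self-adjoint operators with
$[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular.
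These relations are understood in the Weyl form
\begin{equation}\label{Weyl}
  \cW(u+v)=\re^{iu^\rT\Theta v}\cW(u)\cW(v),
  \quad \cW(u):=\re^{iu^\rT X}.
\end{equation}
By the Stone--von Neumann theorem, we can pass to a reduced state and assume
that the representation is irreducible. The expectation over a density operator
$\rho$ is denoted by $\bE$ and is allowed to be $+\infty$ for positive
observables. The QEM and the MGF are
\[
  \Xi(\mu):=\bE\re^{\mu Q/2},\quad Q:=X^\rT X,\qquad
  \Psi(u):=\bE\re^{u^\rT X},
\]
where $\mu>0$ is the risk sensitivity and $u\in\mR^n$. We write $\bM$ for the
classical expectation and $Z_\Sigma$ for a classical centred Gaussian vector
with covariance matrix $\Sigma$. The letter $c$ stands for positive constants
which may change from line to line. They may depend on $\Theta$, $\mu$, the
weights and the exponents, but never on the state.

For $1\le p<\infty$ and a real symmetric matrix $P$, put
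\begin{equation}\label{norm}
  \|\Psi\|_{p,P}:=
  \Big(\int_{\mR^n}\big(\Psi(u)\re^{-u^\rT Pu/2}\big)^p\rd u\Big)^{1/p}.
\end{equation}
We call $P$ \emph{admissible} if $P+i\Theta\succ0$. For all other weights, the
norm is infinite in every state (Lemma~\ref{lem:unc}). A centred Gaussian state
with the MGF $\Psi_C(u):=\re^{u^\rT Cu/2}$ exists if and only if
$C+i\Theta\succeq0$ \citep{P_2010}. Its norm is finite exactly when
$C\prec P$, in which case
\begin{equation}\label{gnorm}
  \|\Psi_C\|_{p,P}=(2\pi/p)^{\nu/p}\det(P-C)^{-1/(2p)}.
\end{equation}

The space $\mR^n$ is an orthogonal sum of $\nu$ planes invariant under
$\Theta$, with the eigenvalues $\pm i\theta_k$, $\theta_k>0$, on the $k$th
plane. Let $[\lambda_k]$ denote the matrix which acts on the $k$th plane as the
scalar $\lambda_k$, and put
\begin{gather*}
  T:=[\theta_k],\qquad L_\mu:=[\theta_k\coth(\mu\theta_k)],\\
  \tau:=\sum_{k=1}^\nu\theta_k,\qquad
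  \gamma_\mu:=\prod_{k=1}^\nu\frac{\theta_k}{2\pi\sinh(\mu\theta_k)}.
\end{gather*}
The ground state of $Q$ has the MGF $\Psi_T$ and the QEM $\re^{\mu\tau}$. In
this notation, the representation and the bound of
\citet[Sections~4 and~5]{V_2022} are
\begin{align}
  \Xi(\mu)&=\gamma_\mu\|\Psi\|_{1,L_\mu},\label{rep}\\
  \Xi(\mu)&\le V(\mu):=\inf_{0\prec P\prec L_\mu}b(\mu,P)\|\Psi\|_{2,P},
  \label{old}
\end{align}
where $b(\mu,P):=\gamma_\mu\pi^{\nu/2}\det(L_\mu-P)^{-1/4}$.

We will need a refinement of (\ref{rep}) for a general admissible weight $P$.
By the theorem of \citet{W_1936}, there are a nonsingular real matrix $S$ and
numbers $\omega_k>0$ such that
\[
  \Theta=S\Big(I_\nu\otimes
  \begin{bmatrix}0&1\\-1&0\end{bmatrix}\Big)S^\rT
\]
and $P=P_1$, where
\begin{equation}\label{Ps}
  P_s:=S\big(\diag_k(\coth(s\omega_k))\otimes I_2\big)S^\rT,\qquad s>0.
\end{equation}
With $\xi:=S^{-1}X$, define the quadratic form associated with $P$ by
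\begin{equation}\label{H}
  H:=\frac12\sum_{k=1}^\nu\omega_k(\xi_{2k-1}^2+\xi_{2k}^2).
\end{equation}
The annihilation operators $a_k:=(\xi_{2k-1}+i\xi_{2k})/2$ give an orthonormal
basis of number states $|m\rangle$, $m\in\mZ_+^\nu$, in which $H$ has the
eigenvalues $h_m:=\sum_k\omega_k(2m_k+1)$. If $P=L_\mu$, then
$\omega_k=\mu\theta_k$, $H=\mu Q/2$ and $P_s=L_{s\mu}$.

Split $v:=S^\rT u$ into $v_1,\dots,v_\nu\in\mR^2$, and put
\[
  x_k:=\frac{|v_k|^2}{\re^{2\omega_k}-1},\qquad r_k:=1-\re^{-2\omega_k}.
\]
Let $G(x)$, $x\in\mR_+^\nu$, be the average of $\Psi(u)\re^{-u^\rT Pu/2}$ over
the polar angles of $v_1,\dots,v_\nu$. Consider the probability densities
$\varphi_m(x):=\prod_k\varphi_{k,m_k}(x_k)$, where
\begin{equation}\label{phi}
  \varphi_{k,l}(z):=\sum_{j=0}^l\binom lj r_k^j(1-r_k)^{l-j}\,
  \frac{z^j\re^{-z}}{j!},\qquad z\ge0.
\end{equation}

\begin{lem}\label{lem:G}
Let $P$ be admissible. For any state, with $\rho_m:=\langle m|\rho|m\rangle$,
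\begin{equation}\label{G}
  G(x)=\sum_m\rho_m\re^{h_m-h_0}\varphi_m(x).
\end{equation}
Furthermore, for $s>0$ and
$\gamma(s):=\prod_k\frac{\theta_k}{2\pi\sinh(s\omega_k)}$,
\begin{equation}\label{repH}
  \bE\re^{sH}=\gamma(s)\|\Psi\|_{1,P_s}
  =\frac{\bM\Psi(Z_{P_s^{-1}})}{\prod_k\cosh(s\omega_k)}.
\end{equation}
Infinite values are allowed in both relations.
\end{lem}
\begin{pf}
Rotations of $v_k$ are implemented by the unitary group generated by
$a_k^\dagger a_k$. The angular average of $\Psi$ is therefore the MGF of the
state $\sum_m\rho_m|m\rangle\langle m|$. For one mode,
$v^\rT\xi=za^\dagger+\bar za$ with $|z|=|v|$. The normal ordering formula
$\re^{za^\dagger+\bar za}=\re^{|z|^2/2}\re^{za^\dagger}\re^{\bar za}$ gives
\begin{equation}\label{Lag}
  \langle l|\re^{v^\rT\xi}|l\rangle
  =\re^{|v|^2/2}\sum_{j=0}^l\binom lj\frac{|v|^{2j}}{j!}.
\end{equation}
Since $\coth\omega-1=2/(\re^{2\omega}-1)$, multiplication of (\ref{Lag}) for
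the $k$th mode by $\re^{-|v_k|^2\coth(\omega_k)/2}$ produces
$\re^{2\omega_kl}\varphi_{k,l}(x_k)$. This proves (\ref{G}).

Now integrate (\ref{G}), using $|\det S|=\prod_k\theta_k$. This gives
\[
  \|\Psi\|_{1,P}
  =\bE\re^{H-h_0}\prod_k\frac{\pi(\re^{2\omega_k}-1)}{\theta_k},
\]
which is the first equality in (\ref{repH}) for $s=1$. The general case is
obtained by replacing $\omega_k$ with $s\omega_k$. The second equality follows
from $\sqrt{\det P_s}=\prod_k\theta_k\coth(s\omega_k)$. All the integrands are
nonnegative, so that the interchanges of sums, integrals and expectations are
valid.\hfill$\blacksquare$
\end{pf}

\section{An uncertainty relation for the logarithm of the MGF}\label{sec:unc}

The Hessian of $\ln\Psi$ at the origin is the real covariance matrix of $X$.
The next lemma shows that the Hessian obeys the Robertson--Schr\"odinger
inequality at all other points too.

\begin{lem}\label{lem:unc}
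Suppose $\|\Psi\|_{p,P}<\infty$ for some $1\le p<\infty$ and some real
symmetric $P$. Then $f:=\ln\Psi$ is smooth on $\mR^n$, has at most quadratic
growth, and satisfies
\begin{equation}\label{unc}
  f''(u)+i\Theta\succeq0,\qquad u\in\mR^n.
\end{equation}
In particular, $f$ and $\Psi$ are convex. If a real symmetric $C$ and
$y\in\mC^n$ satisfy $y^*(C+i\Theta)y\le0$, then, with
$g(u):=f(u)-u^\rT Cu/2$, the function
\begin{equation}\label{plane}
  (s,t)\mapsto g(u+s\Re y+t\Im y)
\end{equation}
is subharmonic on $\mR^2$ for every $u$. Finally, $P$ is admissible.
\end{lem}
\begin{pf}
For small $\delta>0$ we have $L_\delta\succ P$, and so $\Xi(\delta)<\infty$ by
(\ref{rep}) and H\"older's inequality. As shown in Appendix~\ref{sec:app},
$F(w):=\re^{w^\rT X}\sqrt\rho$ is then an entire function of $w\in\mC^n$ with
values in the Hilbert--Schmidt operators. The logarithm of its norm is bounded
above by a quadratic function, and
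\begin{equation}\label{F}
  \ln\|F(u+iv)\|_{\rm HS}^2=f(2u)+2v^\rT\Theta u,\qquad u,v\in\mR^n.
\end{equation}
Since $\Psi>0$, the function $f$ is smooth.

The logarithm of the norm of a holomorphic function with values in a Hilbert
space is plurisubharmonic. The matrix of the derivatives
$\partial_{w_j}\partial_{\bar w_k}$ of the right-hand side of (\ref{F}) is
$f''(2u)-i\Theta$. It is therefore positive semi-definite, and complex
conjugation gives (\ref{unc}). Taking real parts shows that $f$ is convex, and
hence bounded below by an affine function.

The Laplacian of (\ref{plane}) equals
\[
  y^*(f''-C)y=y^*(f''+i\Theta)y-y^*(C+i\Theta)y\ge0.
\]
If $P$ were not admissible, this would apply to $C=P$ and some $y\ne0$. The
positive integrand $\re^{pg}$ in (\ref{norm}) would then be subharmonic along a
family of parallel planes, or convex along parallel lines if $\Re y$ and
$\Im y$ are collinear. Its integral over each of them would be infinite by the
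sub-mean value property, contrary to $\|\Psi\|_{p,P}<\infty$.
\hfill$\blacksquare$
\end{pf}

By convexity and Jensen's inequality, the MGF in Lemma~\ref{lem:unc} satisfies
\begin{equation}\label{mono}
  1\le\bM\Psi(Z_\Sigma)\le\bM\Psi(Z_{\Sigma'})
  \quad\text{if}\quad 0\preceq\Sigma\preceq\Sigma'.
\end{equation}

\section{Gaussian states as extremisers for the weighted norms}
\label{sec:gauss}

For an admissible $P$, let $\cC_P$ be the set of real symmetric matrices $C$
with $C+i\Theta\succeq0$ and $C\prec P$. It is nonempty and bounded. For
$L\succeq P$, define
\begin{align}
  K_{q,p}(L,P)&:=\sup_{C\in\cC_P}\frac{\|\Psi_C\|_{q,L}}{\|\Psi_C\|_{p,P}}
  \nonumber\\
  &\phantom{:}=\frac{(2\pi/q)^{\nu/q}}{(2\pi/p)^{\nu/p}}
  \sup_{C\in\cC_P}\frac{\det(P-C)^{1/(2p)}}{\det(L-C)^{1/(2q)}}.\label{K}
\end{align}
With each $C\in\cC_P$, we associate the matrices
\[
  \Sigma_0:=\tfrac1q(L-C)^{-1},\quad \Sigma_1:=\tfrac1p(P-C)^{-1},\quad
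  \Delta:=\Sigma_1-\Sigma_0.
\]
The hypercontractivity theorem of \citet{N_1973} will be used in the following
form. Let $Z_0$ and $Z_1-Z_0$ be independent centred Gaussian vectors, where
$Z_0$, $Z_1$ have covariance matrices $\Sigma_0,\Sigma_1\succ0$. If
$1<p'\le q'<\infty$ and $(q'-1)\Sigma_0\preceq(p'-1)\Sigma_1$, then, for any
measurable $\phi\ge0$,
\begin{equation}\label{Nelson}
  \|\bM(\phi(Z_1)\mid Z_0)\|_{L^{q'}}\le\|\phi(Z_1)\|_{L^{p'}}.
\end{equation}

\begin{thm}\label{th:gauss}
Let $1\le p,q<\infty$, let $P$ be admissible, and let $L\succeq P$. Then every
state satisfies
\begin{equation}\label{pq}
  \|\Psi\|_{q,L}\le K_{q,p}(L,P)\|\Psi\|_{p,P}.
\end{equation}
If $L\succ P$, the supremum in (\ref{K}) is attained, and $C\in\cC_P$ is a
maximiser if and only if there is a Hermitian matrix $Y$ with
\begin{equation}\label{KKT}
  Y\succeq0,\qquad \Re Y=\Delta,\qquad (C+i\Theta)Y=0.
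\end{equation}
If $L\succ P$ and $q<p$, the corresponding Gaussian state is the only state
with $\|\Psi\|_{p,P}<\infty$ for which (\ref{pq}) is an equality.
\end{thm}
\begin{pf}
Assume first that $L\succ P$. Then $L-C\succ L-P\succ0$ on $\cC_P$, so that the
ratio in (\ref{K}) tends to zero as $\det(P-C)\to0$. Hence a maximiser $C$
exists. The logarithm of the ratio has the gradient $-\Delta/2$ at $C$.
Therefore, $C$ minimises the linear function $C'\mapsto\Tr(\Delta C')$ over the
convex set of real symmetric $C'$ with $C'+i\Theta\succeq0$. This semidefinite
programme is strictly feasible, and so it has a Lagrange multiplier $Y\succeq0$
with $\Re Y=\Delta$ and $\Tr(Y(C+i\Theta))=0$. This is (\ref{KKT}).

Now let $C\in\cC_P$ be any matrix satisfying (\ref{KKT}), and consider a state
with $\|\Psi\|_{p,P}<\infty$. Put $g:=\ln(\Psi/\Psi_C)$. Write
$Y=\sum_jy_jy_j^*$ with $(C+i\Theta)y_j=0$. By Lemma~\ref{lem:unc} and the
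rotation invariance of the standard normal distribution in the plane,
\[
  g(u)\le\bM g(u+\zeta_j\Re y_j+\zeta_j'\Im y_j),\qquad u\in\mR^n,
\]
where $\zeta_j$, $\zeta_j'$ are independent standard normal variables. We apply
these inequalities one after another, which is legitimate because $g$ has at
most quadratic growth. The covariance matrices of the increments add up to
$\Re Y=\Delta$, whence
\begin{equation}\label{submean}
  g(u)\le\bM g(u+Z_\Delta),\qquad u\in\mR^n.
\end{equation}

Let $Z_0:=Z_{\Sigma_0}$ be independent of $Z_\Delta$. Then $Z_1:=Z_0+Z_\Delta$
has the covariance matrix $\Sigma_1$, and
\[
  \frac{\|\Psi\|_{q,L}}{\|\Psi_C\|_{q,L}}=\|\re^{g(Z_0)}\|_{L^q},\qquad
  \frac{\|\Psi\|_{p,P}}{\|\Psi_C\|_{p,P}}=\|\re^{g(Z_1)}\|_{L^p}.
\]
By (\ref{submean}) and Jensen's inequality,
\begin{equation}\label{cond}
  \re^{sg(Z_0)}\le\bM(\re^{sg(Z_1)}\mid Z_0),\qquad s>0.
\end{equation}
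If $q\le p$, then (\ref{cond}) with $s=q$ gives
\begin{equation}\label{chain}
  \|\re^{g(Z_0)}\|_{L^q}\le\|\re^{g(Z_1)}\|_{L^q}\le\|\re^{g(Z_1)}\|_{L^p}.
\end{equation}
If $q>p$, we use the fact that $L\succ P$ implies $q\Sigma_0\prec p\Sigma_1$.
For large $j$, the exponents $p':=jp$ and $q':=jq$ therefore satisfy the
conditions of (\ref{Nelson}). Apply (\ref{Nelson}) to $\phi:=\re^{g/j}$, combine
it with (\ref{cond}) for $s=1/j$, and raise the result to the power $j$. This
again gives $\|\re^{g(Z_0)}\|_{L^q}\le\|\re^{g(Z_1)}\|_{L^p}$.

In both cases, the Gaussian state with the MGF $\Psi_C$ maximises the ratio of
the norms over all states. This proves (\ref{pq}) and the sufficiency of
(\ref{KKT}). If $q<p$, equality in the second step of (\ref{chain}) forces $g$
to be constant. Then $g=g(0)=0$ and $\Psi=\Psi_C$, which determines the
characteristic function $\bE\cW(u)$, and hence the state.

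If only $L\succeq P$ is assumed, apply the result to $L+\delta I_n$. Since
$K_{q,p}(L+\delta I_n,P)\le K_{q,p}(L,P)$, monotone convergence as
$\delta\downarrow0$ completes the proof.\hfill$\blacksquare$
\end{pf}

The maximiser is explicit when $P=[\lambda_k]$ and $L=[\ell_k]$ with
$\theta_k<\lambda_k<\ell_k$. Namely, $C=[\sigma_k]$, where
\begin{equation}\label{sigma}
  \sigma_k=
  \begin{cases}
    \theta_k, & p\le q,\\[2pt]
    \max\Big(\theta_k,\dfrac{p\lambda_k-q\ell_k}{p-q}\Big), & p>q.
  \end{cases}
\end{equation}
Indeed, for this $C$ the matrix $\Delta$ is a nonnegative scalar on each plane
and vanishes on those where $\sigma_k>\theta_k$. Hence (\ref{KKT}) holds with
$Y=\Delta(I_n-iT^{-1}\Theta)$. In particular, $C=T$ if $p(P-T)\preceq q(L-T)$.
After the same passage to the limit as above, we obtain
\begin{equation}\label{vac}
  \frac{\|\Psi\|_{q,L}}{\|\Psi_T\|_{q,L}}\le
  \frac{\|\Psi\|_{p,P}}{\|\Psi_T\|_{p,P}}
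\end{equation}
for all weights of this form with $T\prec P\preceq L$ and
$p(P-T)\preceq q(L-T)$.

\section{Tail distribution bounds of exact order}\label{sec:tail}

The Chernoff bound uses the integral of the function $G$ in (\ref{G}) over all
of $\mR_+^\nu$. However, the levels of $H$ near $h$ contribute to $G$ mainly in
a layer of width of order $\sqrt h$. Integration over this layer alone leads to
the exponent
\begin{equation}\label{beta}
  \beta:=\frac{n-1}{2}\Big(1-\frac1p\Big).
\end{equation}

\begin{thm}\label{th:tail}
Let $1\le p<\infty$, and let $H$ be the quadratic form (\ref{H}) associated
with an admissible weight $P$. Then every state satisfies
\begin{equation}\label{tail}
  \bP(H\ge h)\le c\,h^\beta\re^{-h}\|\Psi\|_{p,P},\qquad h\ge1.
\end{equation}
Conversely, for every sufficiently large $h$, there is a state with
\begin{equation}\label{taillow}
  \bP(H\ge h)=1,\qquad \|\Psi\|_{p,P}\le c\,h^{-\beta}\re^h.
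\end{equation}
The constants do not depend on $h$.
\end{thm}
\begin{pf}
Jensen's inequality for the angular average gives
\begin{equation}\label{Gp}
  \|G\|_{L^p(\mR_+^\nu)}\le c_0\|\Psi\|_{p,P},
\end{equation}
where $c_0$ comes from the change of variables. Equality holds if $\rho$ is
diagonal in the basis $|m\rangle$.

Under the density $\varphi_m$, the coordinates $x_k$ are independent. By
(\ref{phi}), $x_k$ is gamma distributed with a random shape parameter $1+j$,
where $j$ is binomial with parameters $m_k$, $r_k$. Its mean is $1+m_kr_k$, and
its variance is $1+m_kr_k(2-r_k)\le1+2m_k$. Consequently,
\[
  \eta(x):=h_0+\sum_k\frac{2\omega_k}{r_k}(x_k-1)
\]
has mean $h_m$ and variance at most $ch_m$. By Chebyshev's inequality, there is
a constant $c_1$ such that the layer
\[
  \Omega_h:=\{x\in\mR_+^\nu:|\eta(x)-h|\le c_1\sqrt h\}
\]
satisfies $\int_{\Omega_h}\varphi_m\ge1/2$ whenever $1\le h\le h_m<h+1$.

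The function $\eta$ is affine with positive coefficients, so that the volume of
$\Omega_h$ is at most $ch^{\nu-1/2}$. By (\ref{G}), H\"older's inequality and
(\ref{Gp}),
\[
  \tfrac12\re^{h-h_0}\bP(h\le H<h+1)\le\int_{\Omega_h}G
  \le c\,h^\beta\|\Psi\|_{p,P}.
\]
Summation over $h,h+1,\dots$ proves (\ref{tail}).

For the converse, let $\cM$ consist of all $m\in\mZ_+^\nu$ with
\[
  h\le h_m<h+2\omega_1,\qquad \sum_{k\ge2}\omega_k(2m_k+1)\le h/2.
\]
For large $h$, every $(m_2,\dots,m_\nu)$ satisfying the second condition is
completed by exactly one $m_1$, and $m_1\ge ch$. Hence $|\cM|\ge ch^{\nu-1}$.
Take $\rho:=|\cM|^{-1}\sum_{m\in\cM}|m\rangle\langle m|$. Then $\bP(H\ge h)=1$
and $G\le c\re^h\bar\varphi$, where
$\bar\varphi:=|\cM|^{-1}\sum_{m\in\cM}\varphi_m$ is a probability density.

The binomial probabilities in (\ref{phi}) do not exceed $c/\sqrt l$ for
$l\ge1$, and their sum over $l$, for fixed $j$, is $1/r_k$. Since
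$\sum_jz^j\re^{-z}/j!=1$, it follows that
\[
  \varphi_{1,l}(z)\le c/\sqrt l,\qquad \sum_{l\ge0}\varphi_{k,l}(z)=1/r_k.
\]
Using the first relation for $k=1$ and the second for $k\ge2$, we find that
$\bar\varphi\le ch^{-(\nu-1/2)}$. Therefore,
\[
  \|\bar\varphi\|_{L^p}\le(\sup\bar\varphi)^{1-1/p}\le ch^{-\beta}.
\]
The equality case of (\ref{Gp}) now gives (\ref{taillow}).\hfill$\blacksquare$
\end{pf}

For $p=2$ and $P=L_\mu$, the bound (\ref{tail}) becomes
\[
  \bP(Q\ge2\epsilon)\le
  c\,\epsilon^{(n-1)/4}\re^{-\mu\epsilon}\|\Psi\|_{2,L_\mu},
  \qquad \epsilon\ge1/\mu.
\]
In (\ref{old}), the same norm is available only at risk sensitivities
$\mu'<\mu$, and $b(\mu',L_\mu)$ grows like $(\mu-\mu')^{-n/4}$ as
$\mu'\uparrow\mu$. The resulting Chernoff bound, optimised over $\mu'$, has the
larger prefactor $\epsilon^{n/4}$.

\section{Optimal upper bounds for QEMs}\label{sec:main}

Let $P\prec L_\mu$ be admissible. By (\ref{rep}) and Theorem~\ref{th:gauss},
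the constant to be compared with $b(\mu,P)$ is
\begin{equation}\label{bstar}
  b_p^*(\mu,P):=\gamma_\mu K_{1,p}(L_\mu,P).
\end{equation}
The matrix $P_s$ in (\ref{Ps}) decreases continuously in $s$. It is unbounded
as $s\downarrow0$, and $P_1\prec L_\mu$. Hence the number
\begin{equation}\label{kappa}
  \kappa:=\min\{s>0:P_s\preceq L_\mu\}
\end{equation}
is well defined, and $0<\kappa<1$. For example, if $P=[\lambda_k]$, then
$\kappa=\max_k\mu\theta_k/\operatorname{artanh}(\theta_k/\lambda_k)$.

\begin{thm}\label{th:main}
Let $1\le p<\infty$ and $\mu>0$, and let $P\prec L_\mu$ be admissible. Put
$N:=\|\Psi\|_{p,P}$ and $N_+:=\max(N,\re)$.

(a) The smallest constant for which
\begin{equation}\label{lin}
  \Xi(\mu)\le b_p^*(\mu,P)N
\end{equation}
holds in all states is given by (\ref{bstar}), and it is attained at a Gaussian
state. For $p=2$, it equals $b(\mu,P)$ if $2P-L_\mu+i\Theta\succeq0$ and is
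strictly smaller otherwise.

(b) With $\beta$ from (\ref{beta}) and $\kappa$ from (\ref{kappa}), every state
satisfies
\begin{equation}\label{pow}
  \Xi(\mu)\le c\,(N_+\ln^\beta N_+)^\kappa,
\end{equation}
and also, for any $s\in[\kappa,1)$,
\begin{equation}\label{expl}
  \Xi(\mu)\le\big(\gamma(s)K_{1,p}(P_s,P)N\big)^{\kappa/s}
  \prod_{k=1}^\nu\frac{\cosh(\kappa\omega_k)}{\cosh(\mu\theta_k)}.
\end{equation}
No inequality $\Xi(\mu)\le cN_+^\alpha$ with $\alpha<\kappa$ holds in all
states.

(c) If $P=L_{\mu_1}$ with $\mu_1>\mu$, then $\kappa=\mu/\mu_1$. In this case,
the supremum of $\Xi(\mu)$ over the states with $N\le R$ lies between two
positive constant multiples of $(R\ln^\beta R)^\kappa$ for all large $R$.
\end{thm}
\begin{pf}
We can assume that $N<\infty$.

(a) The first assertion follows from (\ref{rep}) and Theorem~\ref{th:gauss}.
For $p=2$,
\[
  b_2^*(\mu,P)=\gamma_\mu2^\nu\pi^{\nu/2}
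  \max_{C\in\cC_P}\frac{\det(P-C)^{1/4}}{\det(L_\mu-C)^{1/2}}.
\]
Simultaneous diagonalisation of $L_\mu-P$ and $P-C$, followed by the inequality
between the arithmetic and geometric means, gives
\[
  \det(L_\mu-C)\ge4^\nu\sqrt{\det(L_\mu-P)\det(P-C)},
\]
with equality only for $C=2P-L_\mu$. Hence $b_2^*\le b$, and equality holds
exactly when $2P-L_\mu\in\cC_P$. The condition $2P-L_\mu\prec P$ is automatic.

(b) Since $L_\mu^{-1}\preceq P_\kappa^{-1}$, the relations (\ref{repH}) and
(\ref{mono}) imply that
\begin{equation}\label{XiH}
  \Xi(\mu)\le\bE\re^{\kappa H}
  \prod_k\frac{\cosh(\kappa\omega_k)}{\cosh(\mu\theta_k)}.
\end{equation}
By Jensen's inequality, $\bE\re^{\kappa H}\le(\bE\re^{sH})^{\kappa/s}$.
Estimating $\bE\re^{sH}$ by (\ref{repH}) and (\ref{pq}), we obtain
(\ref{expl}).

Next, put $h:=\ln(N_+\ln^\beta N_+)$, so that $1\le h\le(1+\beta)\ln N_+$. By
(\ref{tail}) and $\kappa<1$,
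\begin{align*}
  \bE\re^{\kappa H}&\le\re^{\kappa h}
  +\kappa\int_h^\infty\re^{\kappa z}\bP(H\ge z)\rd z\\
  &\le\re^{\kappa h}(1+cNh^\beta\re^{-h})\le c\re^{\kappa h}.
\end{align*}
Together with (\ref{XiH}), this proves (\ref{pow}).

The optimality of $\kappa$ is proved by a pinching argument; compare the
characterisation of operator geometric means by \citet{FMVW_2025}. Suppose that
$\Xi(\mu)\le cN_+^\alpha$ in all states, where we can assume that
$0<\alpha<\kappa$. The constant $K_{p,1}(P,P)$ is finite, because it is
proportional to the supremum of a nonnegative power of $\det(P-C)$ over the
bounded set $\cC_P$. By (\ref{pq}) and (\ref{repH}), we have
$N_+\le c\,\bE\re^H$, and so
\[
  \Xi(\mu)\le c\,(\bE\re^H)^\alpha.
\]

Fix $s\in(\alpha,\kappa)$ and a vector $\psi$ in the domain of $\re^{sH/2}$.
Let $\psi_j$ be its projection onto the spectral subspace of $H$ for the
interval $[j,j+1)$. The last inequality, applied to the pure states generated
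by the nonzero $\psi_j$, gives
$\|\re^{\mu Q/4}\psi_j\|\le c\re^{\alpha j/2}\|\psi_j\|$. Since $\re^{\mu Q/4}$
is a closed operator, the Cauchy--Schwarz inequality yields
\[
  \|\re^{\mu Q/4}\psi\|\le c\sum_{j\ge0}\re^{\alpha j/2}\|\psi_j\|
  \le c\|\re^{sH/2}\psi\|.
\]
Thus, $\Xi(\mu)\le c\,\bE\re^{sH}$ in all pure states, and by linearity in all
states.

On the other hand, $P_s$ is admissible, and $P_s\not\preceq L_\mu$ because
$s<\kappa$. For small $\delta>0$, the matrix $C:=P_s-\delta I_n$ therefore
defines a Gaussian state and satisfies $C\not\prec L_\mu$. In this state,
$\bE\re^{sH}<\infty$ by (\ref{repH}), whereas $\Xi(\mu)=\infty$ by (\ref{rep}).
This is a contradiction.

(c) Here $P_s=L_{s\mu_1}$, so that $\kappa=\mu/\mu_1$ and
$\Xi(\mu)=\bE\re^{\kappa H}$. The upper bound is (\ref{pow}). For the lower
bound, take the state (\ref{taillow}) with $h:=\ln(R\ln^\beta R)-c_2$. If the
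constant $c_2$ is large enough, this state has $N\le R$ for all large $R$,
while $\Xi(\mu)\ge\re^{\kappa h}$.\hfill$\blacksquare$
\end{pf}

For a prescribed weight, the gain in part (a) can be arbitrarily large. As
$\mu\downarrow0$, the constant $b(\mu,P)$ grows like $\mu^{-\nu/2}$, whereas
$b_2^*(\mu,P)$ stays bounded. However, part (a) alone does not lower the
infimum over \emph{all} weights in (\ref{old}). Indeed, if $C$ is the maximiser
for $P$ and $P':=(L_\mu+C)/2$, then (\ref{cond}) with $s=2$ gives
$b(\mu,P')\|\Psi\|_{2,P'}\le b_2^*(\mu,P)\|\Psi\|_{2,P}$.

The infimum does decrease for some states once fractional powers are allowed.
The simplest bound of this kind is
\begin{equation}\label{U}
  U_p(\mu):=\inf_{\mu_1\ge\mu}\ \inf_P\
  \big(b_p^*(\mu_1,P)\|\Psi\|_{p,P}\big)^{\mu/\mu_1},
\end{equation}
where $P\prec L_{\mu_1}$ runs over the admissible weights. The case $q>p$ of
Theorem~\ref{th:gauss} shows that (\ref{U}) loses at most the factor $p$ in the
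risk sensitivity, whatever the state and the dimension.

\begin{cor}\label{cor:U}
Let $1<p<\infty$ and $\mu>0$. Every state satisfies $U_2(\mu)\le V(\mu)$ and
\begin{equation}\label{two}
  \Xi(\mu)\le U_p(\mu)\le\re^{-(p-1)\mu\tau}\,\Xi(p\mu).
\end{equation}
If the state is supported in an eigenspace of $Q$, then $U_p(\mu)=\Xi(\mu)$. If
$\theta_1=\dots=\theta_\nu=\theta$ and each mode contains exactly one quantum,
then $V(\mu)=(1+\delta)^\nu U_2(\mu)$, where $\delta>0$ depends only on $\mu$
and $\theta$.
\end{cor}
\begin{pf}
The choice $\mu_1=\mu$ gives $U_2\le V$. The first inequality in (\ref{two})
follows from (\ref{lin}) and $\Xi(\mu)\le\Xi(\mu_1)^{\mu/\mu_1}$.

Now take $P:=T+(L_{\mu_1}-T)/p$. By (\ref{sigma}), the maximiser is $T$, so that
$b_p^*(\mu_1,P)=\re^{\mu_1\tau}/\|\Psi_T\|_{p,P}$. If $L_{\mu_2}\preceq P$, then
(\ref{vac}), with the norm $\|\cdot\|_{p,P}$ on the left and
$\|\cdot\|_{1,L_{\mu_2}}$ on the right, gives
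\begin{equation}\label{back}
  b_p^*(\mu_1,P)\|\Psi\|_{p,P}\le\re^{-(\mu_2-\mu_1)\tau}\,\Xi(\mu_2).
\end{equation}
The condition $L_{\mu_2}\preceq P$ means that
\[
  \re^{2\mu_2\theta_k}-1\ge p(\re^{2\mu_1\theta_k}-1),\qquad k=1,\dots,\nu.
\]
It holds for $\mu_2=p\mu_1$, which proves (\ref{two}) on taking $\mu_1=\mu$. It
also holds for $\mu_2=\mu_1+\ln p/(2\min_k\theta_k)$. If $Q=2\epsilon$ with
probability one, then (\ref{back}) with this second choice gives
$U_p(\mu)\le\re^{\epsilon\mu\mu_2/\mu_1}$. The right-hand side tends to
$\re^{\epsilon\mu}=\Xi(\mu)$ as $\mu_1\to\infty$.

Finally, consider the state with one quantum in each mode. The function
$P\mapsto\ln(b(\mu,P)\|\Psi\|_{2,P})$ is convex, and it is invariant under
rotations of each of the $\nu$ planes. Averaging over these rotations reduces
the infimum in (\ref{old}) to $P=[\lambda_k]$, for which the bound factorises
over the modes. For one mode, $\Psi(u)=(1+\theta|u|^2)\re^{\theta|u|^2/2}$ by
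(\ref{Lag}). The one-mode bound is continuous in
$\lambda\in(\theta,\theta\coth(\mu\theta))$ and tends to infinity at both
endpoints. It is never equal to the QEM, by the equality case of
Theorem~\ref{th:gauss}. Its minimum therefore exceeds the one-mode QEM by a
factor $1+\delta>1$. Hence $V=(1+\delta)^\nu\,\Xi$, while $U_2=\Xi$.
\hfill$\blacksquare$
\end{pf}

\section{Relaxation of QEMs for open quantum harmonic oscillators}
\label{sec:OQHO}

Consider an open quantum harmonic oscillator
\[
  \rd X=AX\rd t+B\rd W,
\]
where the quantum Wiener process $W$ is in the vacuum state and is independent
of the initial system state. The MGF $\Psi^{(t)}$ at time $t$ is given by
\citep[Section~6]{V_2022}
\begin{equation}\label{Psit}
  \Psi^{(t)}(u)=\Psi^{(0)}(\re^{tA^\rT}u)\,\re^{u^\rT\Gamma_tu/2},
\end{equation}
where $\Gamma_t:=\int_0^t\re^{sA}BB^\rT\re^{sA^\rT}\rd s$. Assume that $A$ is
Hurwitz and $\Gamma_\infty\prec L_\mu$. The second condition says that the
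invariant Gaussian state has a finite QEM $\Xi_\infty(\mu)$. By (\ref{rep}) and
(\ref{Psit}), the QEM at time $t$ is
\begin{equation}\label{Xit}
  \Xi_t(\mu)=\chi_t\,\bM\Psi^{(0)}(Z_{D_t})
  =\gamma_\mu\re^{-t\Tr A}\|\Psi^{(0)}\|_{1,D_t^{-1}},
\end{equation}
where
\[
  \chi_t:=\frac{(2\pi)^\nu\gamma_\mu}{\sqrt{\det(L_\mu-\Gamma_t)}},\quad
  D_t:=\re^{tA^\rT}(L_\mu-\Gamma_t)^{-1}\re^{tA},
\]
and $\chi_\infty=\Xi_\infty(\mu)$. The estimate for $\Xi_t$ in \citep{V_2022}
uses a different norm of $\Psi^{(0)}$ at each time. One fixed norm is enough.

\begin{thm}\label{th:OQHO}
Suppose $A$ is Hurwitz and $\Gamma_\infty\prec L_\mu$. Let $1\le p<\infty$, let
$P$ be admissible, and let $N:=\|\Psi^{(0)}\|_{p,P}<\infty$. Whenever
$P\prec D_t^{-1}$, the smallest constant for which $\Xi_t(\mu)\le k_tN$ holds
for all initial states is
\[
  k_t=\gamma_\mu\re^{-t\Tr A}K_{1,p}(D_t^{-1},P),
\]
and it remains bounded as $t\to\infty$. Moreover, there are $t_0$ and $c$,
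independent of the initial state, such that
\begin{equation}\label{relax}
  \Big|\ln\frac{\Xi_t(\mu)}{\Xi_\infty(\mu)}\Big|
  \le c\,\|\re^{tA}\|^2\ln N_+,\qquad t\ge t_0.
\end{equation}
\end{thm}
\begin{pf}
The formula for $k_t$ follows from (\ref{Xit}) and Theorem~\ref{th:gauss}. It
can be rewritten as
\[
  k_t=\chi_t\max_{C\in\cC_P}
  \frac{\det(I_n-D_tC)^{-1/2}}{\|\Psi_C\|_{p,P}}.
\]
This remains bounded in view of (\ref{gnorm}), because $\cC_P$ is bounded and
$D_t\to0$.

Since $\Gamma_\infty-\Gamma_t=\re^{tA}\Gamma_\infty\re^{tA^\rT}$, both
$|\ln(\chi_t/\chi_\infty)|$ and $\|D_t\|$ are at most $c\|\re^{tA}\|^2$. By
(\ref{Ps}), $P_s^{-1}\succeq csI_n$ for $0<s\le1/2$. Hence there is a constant
$c_3$ such that $s:=c_3\|\re^{tA}\|^2$ satisfies $s\le1/2$ and
$D_t\preceq P_s^{-1}$ for all large $t$. By (\ref{mono}), (\ref{repH}) and
Jensen's inequality in the initial state,
\[
  1\le\bM\Psi^{(0)}(Z_{D_t})\le(\bE\re^{H/2})^{2s}\prod_k\cosh(s\omega_k).
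\]
Here $\bE\re^{H/2}\le cN$ by (\ref{repH}) and (\ref{pq}). Taking logarithms in
(\ref{Xit}) now gives (\ref{relax}).\hfill$\blacksquare$
\end{pf}

For comparison, the Cauchy--Schwarz inequality applied to (\ref{Xit}) with the
same fixed weight gives the constant
$\gamma_\mu\pi^{\nu/2}\re^{-t\Tr A}\det(D_t^{-1}-P)^{-1/4}$, which grows like
$\re^{t|\Tr A|/2}$.

\section{Conclusion}\label{sec:conc}

For every admissible weight $P\prec L_\mu$ and every $1\le p<\infty$, we have
found the best constant and the critical exponent in the bound for the QEM by a
weighted $L^p$-norm of the MGF. The constant is determined by Gaussian states,
because the Hessian of $\ln\Psi$ satisfies the uncertainty relation everywhere.
The exponent is strictly less than one. The accompanying logarithmic factor is
optimal for the weights $L_{\mu_1}$ with $\mu_1>\mu$, where mixtures of number
states attain its order. We have not determined the optimal power of the
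logarithm for other weights.

\appendix
\section{Analytic continuation in the proof of Lemma~\ref{lem:unc}}
\label{sec:app}

Suppose $\Xi(\delta)<\infty$. Let $a_k$ be the annihilation operators
associated with the weight $L_\delta$, and put $\cN:=\sum_ka_k^\dagger a_k$.
This operator commutes with $Q$, and $Q\succeq4(\min_k\theta_k)\cN$. Hence
$\re^{\varepsilon\cN}\sqrt\rho$ is a Hilbert--Schmidt operator for
$\varepsilon:=\delta\min_k\theta_k$.

A product $M$ of $j$ creation and annihilation operators maps distinct number
states to orthogonal vectors. Therefore,
\[
  \|M\re^{-\varepsilon\cN}\|^2\le
  \sup_{l\ge0}\frac{(l+j)!}{l!}\re^{-2\varepsilon l}
  \le\frac{j!}{(1-\re^{-2\varepsilon})^{j+1}}.
\]
The operator $(w^\rT X)^j$ is a sum of $n^j$ such products, with coefficients
of modulus at most $(c|w|)^j$. Thus, with a constant $d$ which may depend on
the state,
\[
  \|(w^\rT X)^j\sqrt\rho\|_{\rm HS}\le d^{j+1}|w|^j\sqrt{j!}.
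\]
It follows that $F(w):=\sum_j(w^\rT X)^j\sqrt\rho/j!$ is entire, and the
Cauchy--Schwarz inequality gives
$\|F(w)\|_{\rm HS}\le\sqrt2\,d\,\re^{d^2|w|^2}$.

The same estimate shows that the range of $\sqrt\rho$ consists of entire
vectors for each $u^\rT X$, $u\in\mR^n$. For real and purely imaginary $w$, the
series therefore agrees with the spectral definition of
$\re^{w^\rT X}\sqrt\rho$. By (\ref{Weyl}),
\[
  F(iv+iz)=\re^{iv^\rT\Theta z}\cW(v)F(iz),\qquad v,z\in\mR^n.
\]
Both sides are entire in $z$, and so we can put $z=-iu$. This gives
$F(u+iv)=\re^{v^\rT\Theta u}\cW(v)F(u)$. Since $\cW(v)$ is unitary and
$\|F(u)\|_{\rm HS}^2=\Psi(2u)$, the relation (\ref{F}) follows.

\end{document}
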